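# Inadmissibility of Complete-Case Analysis for the Normal Linear Model when Most Cases Have Covariates Missing Completely at Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether incomplete cases can be used in a regression without ever having larger risk than if they were deleted. We study the normal linear model with an arbitrary fixed design, covariates missing completely at random in arbitrary patterns, and more complete cases than covariates. The coefficient of interest is assumed estimable from the complete cases, and its error is measured in units of its complete-case standard deviation.

If fewer than half of the cases are complete, an explicit model average has strictly smaller mean squared error than complete-case least squares. This holds for all such coefficients at once, in finite samples and at every parameter value. A second average keeps the guarantee for any chosen coefficient and attains the semiparametric efficiency bound for i.i.d. sub-Gaussian covariates.

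The fraction one half is sharp. If the limiting fraction of complete cases exceeds one half and the incomplete cases retain only their responses, then in large samples every estimator with the guarantee equals the complete-case estimator almost everywhere.

**Key Words:** Missing completely at random, model averaging, admissibility, semiparametric efficiency.

## 1 Introduction

The aim of this paper is to find out when incomplete cases can be used at no cost. Complete-case (CC) analysis deletes every case with a missing covariate. When covariates are missing completely at random (MCAR), it is valid and needs no model for them; see Little (1992) for a review.

To recover the deleted information without imputation, Zheng and Liu (2017) averaged the CC fit of a generalized linear model with sufficient-sample-information (SSI) fits. Each SSI fit uses one block of covariates and all cases in which that block is observed. They proved that their weights are asymptotically optimal in Kullback-Leibler (KL) loss. In their simulations the average usually beats CC analysis, but not always.

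Most comparisons with CC analysis are asymptotic. Robins, Rotnitzky and Zhao (1994) gave the efficiency theory. Chen and Chen (2000), Berrett (2024) and Zhao and Candès (2025) constructed corrections that reduce the asymptotic variance. Ray Choudhury et al. (2026) obtained risk bounds that improve on the CC rate in logistic regression with an unknown covariate law. In finite samples, estimating a correction has a price, which can exceed the gain; Mani et al. (2025) show this for prediction-powered estimation of a mean.

The exact results known to us are of two kinds. Some assume a model for the missing covariates and a simple missing pattern (Conniffe, 1983). Others use Stein shrinkage, which improves a sum of at least three squared errors but not each of them (James and Stein, 1961; Green and Strawderman, 1991).

We give an exact comparison for a single coefficient, with arbitrary missing patterns and no model for the covariates. We work in the normal linear model, with the squared error of an estimable coefficient divided by its CC variance. There are three main findings.

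1. If fewer than half of the cases are complete, an average of the form proposed by Zheng and Liu, with new weights, strictly dominates CC analysis for every coefficient. The CC $t$-interval can be improved as well.
2. In the same range, exact dominance is compatible with full semiparametric efficiency for i.i.d. sub-Gaussian covariates.
3. Above one half, dominance over all designs is impossible in large samples when the incomplete cases retain only their responses. At any fraction, it cannot be obtained from the complete cases alone, nor conditionally on which cases are missing.

The mechanism is that of the ancillarity paradox of Brown (1990), in which averaging over a random loss turns a scalar problem into a multivariate one. Brown used knowledge of the covariate distribution. Here the randomness comes from MCAR itself. With $n$ cases, of which $n_1$ are complete, one coefficient behaves like a normal mean of dimension $n/n_1$, and Stein's critical dimension two becomes the fraction one half.

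Section 2 sets up the model and the averaging process, and Section 3 gives the weights. Section 4 states the dominance and efficiency results. Section 5 shows that the threshold is sharp, and Section 6 concludes. All proofs are in the appendix.

## 2 Model framework and model averaging process

The data generating process is
$$y=\theta+\epsilon,\qquad \theta=X\beta,\qquad \epsilon\sim N(0,\phi I_n), \tag{1}$$
where $X$ is a fixed $n\times K$ matrix with rows $x_i^T$, and $\beta$ and $\phi>0$ are unknown. All responses are observed.

There are $M$ missing patterns, and pattern $m$ occurs $N_m$ times. Pattern 1 is the complete one. We write $n_1=N_1$ and assume $d=n_1-K\ge1$. MCAR means that the patterns are allocated to the cases uniformly at random, independently of $\epsilon$. Patterns drawn i.i.d. reduce to this setting by conditioning on their counts. Let $C$ be the set of complete cases. Unless stated otherwise, expectations are over $\epsilon$ and the allocation, with $X$ fixed.

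Candidate model $s\in\{1,\dots,S\}$ uses a set $\zeta_s$ of covariates. It is fitted by least squares on the set $R_s\supseteq C$ of the $n_s$ cases in which these covariates are observed, with the Moore-Penrose inverse if necessary. Let $\hat\beta^{(s)}\in\mathbb R^K$ be the estimate padded with zeros, $H_s$ the hat matrix, and $RSS_s$ the residual sum of squares.

Model 1 is the CC model. Model 2 is the empty model, so $n_2=n$, $\hat\beta^{(2)}=0$, $H_2=0$ and $RSS_2=\|y\|^2$. The remaining models are any SSI models. For $w$ in the unit simplex, the model averaging estimator is
$$\hat\beta(w)=\sum_{s=1}^S w_s\hat\beta^{(s)} .$$
If $X_C$ has rank below $K$, we compute $RSS_1$ from a $d$-dimensional subspace of its residual space, chosen as a function of $X_C$. Thus $RSS_1\sim\phi\chi^2_d$ in all cases. Put $\hat\phi=RSS_1/(d+2)$.

The target is $a^T\beta$ for a unit vector $a$, for instance a single coefficient. Let $\mathcal E$ be the event that $a^T\beta$ is estimable from the complete cases, and let $v=a^T(X_C^TX_C)^+a$. The loss of an estimate $\delta$ is
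$$L(\delta)=\min_{b:\,a^Tb=\delta}\frac{\|X_C(b-\beta)\|^2}{\phi}=\frac{(\delta-a^T\beta)^2}{\phi v}\,1_{\mathcal E}. \tag{2}$$
This is the KL loss on the complete cases, profiled over the other coefficients. It is also the squared error in units of the CC variance. The CC estimator $\delta_{cc}=a^T\hat\beta^{(1)}$ has risk $P(\mathcal E)$.

We fix a tolerance $q\in[0,1)$ for the probability that $\mathcal E$ fails. One may take $q=0$ if every $n_1$ rows of $X$ have rank $K$. A positive $q$ accommodates discrete covariates.

**Example.** If seven covariates are each missing independently with probability $0.1$, the expected fraction of complete cases is $0.48$. In the three missingness designs of Zheng and Liu (2017), it is $0.38$, $0.25$ and $0.10$. All these fractions are below one half.

## 3 Weight choice

### 3.1 Weights for dominance

For $s\ge2$, let $\lambda_s$ be the average of the largest eigenvalues of all $n_1\times n_1$ principal submatrices of $H_s$. It depends only on observed covariates, and $\lambda_2=0$. Fix numbers $\alpha_2,\dots,\alpha_S\ge0$ with sum one, and set
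$$c_s=\min\Big\{d+2,\ \Big[(1-q-\lambda_s)\frac{n_s}{n_1}-2\Big]_+\Big\},\qquad 
\hat w_s=\alpha_s\frac{c_s\hat\phi}{RSS_s},\qquad \hat w_1=1-\sum_{s\ge2}\hat w_s . \tag{3}$$
Since $RSS_s\ge RSS_1$, the vector $\hat w$ lies in the simplex. We write $\delta^\circ$ for $a^T\hat\beta(\hat w)$ when $\alpha_2=1$.

### 3.2 Weights for efficiency

A *correction* is a tuple $f=(f_2,\dots,f_M)$, where $f_m$ is a function of the response and the covariates observed in pattern $m$. Put $F=\sum_{m\ge2}f_m$, and let $\bar F(x;\beta,\phi)$ be the mean of $F(x,y)$ under $y\sim N(x^T\beta,\phi)$. With $\mathbb P_m$ denoting the average over the cases with pattern $m$, define
$$\delta(f)=\delta_{cc}+\sum_{m\ge2}\mathbb P_mf_m-\mathbb P_1\bar F(\cdot\,;\hat\beta^{(1)},\hat\phi). \tag{4}$$

For a covariate law $G$ with second moment matrix $\Sigma$, the large-sample variance of $\sqrt n\,\delta(f)$ is
$$V(f)=\frac n{n_1}\Big\{\phi(a-\dot F_\beta)^T\Sigma^{-1}(a-\dot F_\beta)+2\phi^2\dot F_\phi^2+\mathrm{var}\,\bar F\Big\}+\sum_{m\ge2}\frac n{N_m}\mathrm{var}\,f_m . \tag{5}$$
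Here moments refer to one case with $x\sim G$, and
$$\dot F_\beta=E(Fx\epsilon)/\phi,\qquad \dot F_\phi=E\{F(\epsilon^2-\phi)\}/(2\phi^2).$$

Let $f^{(0)}=0$. Let $f^{(1)},f^{(2)},\dots$ list all corrections whose components are trigonometric polynomials with rational coefficients and frequencies. By inserting zeros in the list, we arrange that the components of $f^{(j)}$ are bounded by $j$. Put $J=\lceil\log n\rceil$ and
$$\rho=\max\{1/\lambda_{\min}(\Sigma),\ \|\beta\|,\ \phi,\ 1/\phi\}.$$
Define scores and weights by
$$\Gamma_0=\frac1J,\qquad \Gamma_j=\min\{1,(2-\rho/J)_+\}\,\{V(0)-V(f^{(j)})\}\quad(1\le j\le J),\qquad \omega_j=\frac{e^{J^3\Gamma_j}}{\sum_{k=0}^Je^{J^3\Gamma_k}} . \tag{6}$$
Let $\hat\rho,\hat\Gamma_j,\hat\omega_j$ be their values at $\hat\beta^{(1)}$, $\hat\phi$ and the empirical law of the complete covariate vectors.

Let $\mathcal A$ be the event that $\hat\rho<2J$, that $\|x_i\|\le J$ for all $i\in C$, and that $|y_i|\le n$ for all $i$. Put $\delta^*=\sum_{j=0}^J\hat\omega_j\delta(f^{(j)})$ on $\mathcal A$, and $\delta^*=\delta_{cc}$ otherwise. The final estimator is
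$$\hat\delta=(1-J^{-1})\,\delta^*+J^{-1}\delta^\circ\quad\text{if }n\ge n_0,\qquad \hat\delta=\delta^\circ\quad\text{if }n<n_0, \tag{7}$$
with $n_0$ as in Theorem 3.

## 4 Finite-sample dominance and asymptotic optimality

The results use the following conditions.

**Condition (C.1)** $P(\mathcal E)\ge1-q$.

**Condition (C.2)** $2n_1<(1-q)n$.

**Condition (C.3)** $K$ and the patterns are fixed, $N_m/n\to\pi_m>0$ for every $m$, and $2\pi_1<1-q$.

**Condition (C.4)** The rows of $X$ are drawn i.i.d., independently of $\epsilon$ and the allocation, from a sub-Gaussian law $G$ with nonsingular $\Sigma$.

**Theorem 1.** *Suppose that $P(\mathcal E\mid R_s)\ge1-q$ whenever $\alpha_s>0$. For $s=2$ this is Condition (C.1). Then, for all $\beta$ and $\phi$,*
$$EL\{a^T\hat\beta(\hat w)\}\le EL(\delta_{cc})-\frac d{d+2}\sum_{s\ge2}\alpha_s\frac{n_1}{n_s}\,E\frac{c_s^2}{n_s+2+\|(I-H_s)\theta_{R_s}\|^2/\phi}. \tag{8}$$
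*If $\alpha_2>0$ and Condition (C.2) holds, the subtracted term is strictly positive.*

**Proof.** See the appendix.

The weights do not depend on $a$. With $q=0$, one estimator therefore improves every coefficient and every contrast as soon as $n>2n_1$. The next theorem shows that the phenomenon is tied neither to the loss (2) nor to normality.

**Theorem 2.** *Suppose that Condition (C.2) holds.*

*(a) For each nominal level there are constants $c,B>0$, depending only on the level and $(n,n_1,K,q)$, with the following property. Keep the length of the CC $t$-interval for $a^T\beta$ and move its center to*
$$\Big(1-\frac{c\,RSS_1}{B\,RSS_1+\|y\|^2}\Big)\delta_{cc}.$$
*Its coverage given $\mathcal E$ strictly exceeds the nominal level, for all $\beta,\phi$ and all $(X,a)$ satisfying Condition (C.1).*

*(b) Replace normality by independent centered errors with common variance $\phi\ge\phi_0>0$ and sixth moments at most $\mu_6$. There are $c,B>0$, depending only on $(n,n_1,q,\phi_0,\mu_6)$, such that $\{1-c/(B+\|y\|^2)\}\delta_{cc}$ has strictly smaller risk than $\delta_{cc}$, for all such errors, all $\beta$ and all $(X,a)$ satisfying Condition (C.1).*

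**Proof.** See the appendix.

For fixed pattern proportions, the gain guaranteed by (8) is at most of order $1/n$. Its value lies in holding at every design, so that it can pay for the rare failures of a much larger correction.

Let $V_{\rm eff}$ be the infimum of (5) over square-integrable corrections, with $\pi_m$ in place of $N_m/n$. The appendix verifies that this is the semiparametric efficiency bound for $a^T\beta$ when $G$ and $\phi$ are unknown.

**Theorem 3.** *Suppose that Condition (C.3) holds. There is an $n_0$, depending only on $K$, $q$ and the sequence of pattern counts, such that the estimator (7) has both of the following properties.*

*(a) For every $n$ satisfying Condition (C.2), every $X$ satisfying Condition (C.1), and all $\beta$ and $\phi$,*
$$EL(\hat\delta)<EL(\delta_{cc}).$$

*(b) Under Condition (C.4), $\hat\delta$ is asymptotically linear with the efficient influence function, and*
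$$\sqrt n(\hat\delta-a^T\beta)\to N(0,V_{\rm eff})\quad\text{in distribution.}$$

**Proof.** See the appendix.

Applying Theorem 3 to each coordinate gives an efficient estimator of $\beta$ that dominates CC analysis in every coordinate. The gain can now be large. Suppose that $\Sigma=I$, that the first covariate is always observed, and that the other coefficients happen to be zero. For the first coefficient, the correction $f_m=\pi_mx_1(y-\beta_1x_1)$, with $x_1$ the first covariate, gives asymptotic variance $\phi$. The CC value is $\phi/\pi_1$.

## 5 Sharpness of the threshold

Call an estimator $\delta$ *safe* if $EL(\delta)\le EL(\delta_{cc})$ for all $\beta$, all $\phi$ and all $X$ with $P(\mathcal E)=1$. As in Theorems 1–3, these designs include rank-deficient ones in which $a^T\beta$ remains estimable.

**Theorem 4.** *In each of the following cases, $\delta=\delta_{cc}$ for Lebesgue-almost all data. This remains true if $\phi$ is known.*

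*(a) $\delta$ is safe, the incomplete cases retain only their responses, and $n\le2n_1-K+1$.*

*(b) $\delta$ is safe and uses only the complete cases.*

*(c) Conditionally on each allocation, $\delta$ has risk at most one for all $\beta$, all $\phi$ and all $X$ for which $X_C$ has full rank.*

**Proof.** See the appendix.

For $K=1$, part (a) and Theorem 1 show that a safe estimator differing from $\delta_{cc}$ on a set of positive measure exists exactly when $n>2n_1$. Parts (b) and (c) hold for all patterns and all $n$. They show that the improvement needs both the incomplete cases and their random allocation.

**Corollary 1.** *Fix $K$, $a$ and $\pi_1\in(0,1)$ with $\pi_1\ne1/2$. Safe estimators that are efficient under Condition (C.4) exist for every collection of patterns with positive limiting proportions and complete-case proportion $\pi_1$ if and only if $\pi_1<1/2$.*

**Proof.** See the appendix.

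## 6 Concluding remarks

In the normal linear model under MCAR and the loss (2), one need not choose between the finite-sample safety of CC analysis and asymptotic efficiency, provided that most cases are incomplete.

The results have limits. The risk averages over the allocation, which Theorem 4(c) shows to be unavoidable. We have not computed $n_0$, and (7) is not tuned for practice. Theorem 4(a) concerns guarantees over all fixed designs when only responses are retained. It leaves open the range $2n_1-K+1<n\le2n_1$, and richer patterns or a guarantee only for i.i.d. designs may allow improvement above one half. In logistic and Poisson regression the CC maximum likelihood estimator can fail to exist with positive probability, so an exact theory there first needs a different benchmark.

## 7 Appendix

On $\mathcal E$, let $u\in\mathbb R^n$ equal $X_C(X_C^TX_C)^+a/\sqrt v$ on $C$ and zero elsewhere. Then $\|u\|=1$, $\sqrt v\,u^TX=a^T$ and $\delta_{cc}=\sqrt v\,u^Ty$. Off $\mathcal E$, put $u=0$.

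Given $R_s$, the set $C$ is a uniform subset of $R_s$ of size $n_1$. By the Cauchy-Schwarz inequality, every fixed vector $z$ indexed by $R_s$ satisfies
$$E\{(u^Tz)^2\mid R_s\}\le E(\|z_C\|^2\mid R_s)=\frac{n_1}{n_s}\|z\|^2. \tag{A.1}$$

### Proof of Theorem 1

By scaling, take $\phi=1$. By convexity of $L$, it suffices to treat $\alpha_s=1$ for one $s$. Condition on $R_s$, and restrict all vectors to these rows. Write
$$c=c_s,\qquad p=n_1/n_s,\qquad Q=I-H_s,\qquad r=Qy,\qquad T=\|r\|^2.$$
We may assume $c>0$. On $\mathcal E$ we have $a^T\hat\beta^{(s)}=\sqrt v\,u^TH_sy$. Hence the loss of the average is $(u^T\epsilon-g)^2$, where $g=c\hat\phi\,u^Tr/T$.

First fix $C$. The $d$-dimensional space defining $RSS_1$ is orthogonal to $u$ and $\theta$, and it lies in the range of $Q$. Thus $RSS_1$ is constant in the direction $u$, and it is independent of $(u^Tr,\ T-RSS_1)$. Given $RSS_1>0$, the function $g$ has a bounded derivative in that direction. Stein's (1981) identity gives
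$$E(g\,u^T\epsilon)=cE\Big[\hat\phi\Big\{\frac{u^TQu}{T}-\frac{2(u^Tr)^2}{T^2}\Big\}\Big].$$

For $U\sim\chi_d^2$ and independent $\chi^2_2$, $\chi_4^2$, the chi-square densities give
$$E\{Uk(U)\}=d\,Ek(U+\chi_2^2),\qquad E\{U^2k(U)\}=d(d+2)\,Ek(U+\chi^2_4).$$
Apply these with $U=RSS_1$. Put $T'=T+\chi_2^2$, and note that $\chi_4^2$ is stochastically larger than $\chi_2^2$. We obtain
$$E(g^2-2g\,u^T\epsilon)\le\frac{cd}{d+2}E\Big\{\frac{(c+4)(u^Tr)^2}{T'^2}-\frac{2u^TQu}{T'}\Big\}. \tag{A.2}$$

Neither $r$ nor $T'$ depends on $C$, so we may average over $C$ with both held fixed. By (A.1), the mean of $(u^Tr)^2$ is at most $pT'$. By (3), the mean of $u^TQu=\|u\|^2-u^TH_su$ is at least $1-q-\lambda_s\ge p(c+2)$. The average of (A.2) is therefore at most
$$-\frac d{d+2}\,pc^2\,E(1/T').$$
Since $ET'\le n_s+2+\|Q\theta\|^2$, Jensen's inequality gives (8). Condition (C.2) says that $c_2>0$. ∎

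### Proof of Theorem 2

We place a large constant in the denominator, a device of Stein (1956), Brown (1966) and Joshi (1967). Put $p=n_1/n$, $\eta=1-q-2p>0$, $\Lambda=B+\|\theta\|^2$ and $\tau=u^T\theta$.

*(a)* Take $\phi=1$, $c\le1$ and $B\ge2$. Fix $C$ with $u\neq0$. The variables $t=u^Ty$, $U=RSS_1$ and $W=\|y\|^2-t^2-U$ are independent. Given $(U,W)$, define
$$D(t)=BU+U+W+t^2,\qquad g(t)=cUt/D(t).$$
The interval covers when $|t-g(t)-\tau|\le z$, where $z=z_0\sqrt U$ and $z_0\sqrt d$ is the Student quantile.

We have $|g'|\le cU/D\le1/2$ and $|g|\le\sqrt{U/B}$. Hence coverage means $t\in[t_-,t_+]$, where $t_\pm=\tau\pm z+g(t_\pm)$. Let $\Phi$ be the standard normal distribution function. By Taylor's theorem, the conditional gain in coverage is at least
$$\Phi'(z)(t_+-t_-)g'(t_*)-g(t_+)^2-g(t_-)^2 \tag{A.3}$$
for some $t_*\in[t_-,t_+]$.

On this interval $|t-\tau|\le(z_0+1)\|\epsilon\|$, so $\|\theta\|^2\le2(W+t^2)+C_0\|\epsilon\|^2$. It follows that
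$$\Lambda U/D(t)\le C_1(1+\|\epsilon\|^2). \tag{A.4}$$
Since $g^2\le c^2U^2/D$, the two squares in (A.3) have total expectation at most $C_2c^2/\Lambda$. The constants $C_0,C_1,C_2$ depend only on $n$ and $z_0$. Choose $c$ so that
$$cC_2<c_0:=\eta\,E\{2z\Phi'(z)U/(U+1)\}.$$

Suppose that the assertion fails along a sequence of instances with $B\to\infty$. There are finitely many sets $C$. Pass to a subsequence along which the sets with $u\ne0$ are fixed, $B/\Lambda\to\gamma$, and $\tau^2/\Lambda\to e_C$ for each $C$. By (A.1), the mean of $e_C$ is at most $p(1-\gamma)$.

By rotation invariance, for each $C$ we may use the same noise variables throughout the sequence. Then $t_+-t_-\to2z$, $t_*^2/\Lambda\to e_C$ and $D(t_*)/\Lambda\to D_\infty:=\gamma U+1-\gamma$. Therefore
$$\Lambda g'(t_*)\to\frac{cU}{D_\infty}\Big(1-\frac{2e_C}{D_\infty}\Big).$$
Bound (A.4) permits dominated convergence, and $1-\gamma\le D_\infty\le U+1$. After averaging over $C$, the lower limit of $\Lambda$ times the gain in coverage on $\mathcal E$ is at least $cc_0-C_2c^2>0$. This is a contradiction.

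*(b)* Take $c=\phi_0\eta/p$, $B\ge1$ and $g(y)=cu^Ty/(B+\|y\|^2)$. For $k\le2$, the derivatives of $g$ of order $k$ are $O\{(B+\|y\|^2)^{-(k+1)/2}\}$. For $y'$ between $\theta$ and $y$, we have $\Lambda\le(B+\|y'\|^2)(1+\|\epsilon\|)^2$. Taylor's theorem and the sixth moment bound give, uniformly and for fixed $C$,
$$E(g\,u^T\epsilon)=c\phi\Big(\frac{\|u\|^2}\Lambda-\frac{2\tau^2}{\Lambda^2}\Big)+O(\Lambda^{-3/2}),\qquad Eg^2=\frac{c^2\tau^2}{\Lambda^2}+O(\Lambda^{-3/2}).$$
By (A.1), $\phi$ times the risk difference is at most
$$\frac{c(cp-2\phi\eta)}\Lambda+O(\Lambda^{-3/2})\le-\frac{c\phi_0\eta}\Lambda+O(\Lambda^{-3/2}).$$
This is negative for all $\theta$ once $B$ is large. ∎

### Proof of Theorem 3

Write $\tilde O(\cdot)$ for a bound that holds up to a fixed power of $J$. Call a quantity *negligible* if it is $O(n^{-k})$ for every $k$. In part (a), all bounds are uniform in $(X,a,\beta,\phi)$.

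*(a)* Put $T=n+(1+\|\theta\|)/\sqrt\phi$. By Theorem 1 and Condition (C.3), for large $n$ the estimator $\delta^\circ$ gains at least $c/T^2$ over $\delta_{cc}$, for a constant $c>0$. Since $L$ is convex and $T\ge n$, it suffices to prove that, for large $n$,
$$EL(\delta^*)-EL(\delta_{cc})\le T^{-3}. \tag{A.5}$$
Smaller $n$ are covered by Theorem 1.

By convexity, the left side of (A.5) is at most
$$\sum_{j=1}^JE(1_{\mathcal A}\,\hat\omega_j\Delta_j),\qquad \Delta_j=L\{\delta(f^{(j)})\}-L(\delta_{cc}).$$
On $\mathcal A$ we have $|\delta(f^{(j)})-\delta_{cc}|\le2MJ$ and $v\ge1/(nJ^2)$. With $Z=\epsilon/\sqrt\phi$, this gives
$$1_{\mathcal A}|\Delta_j|\le O(T^4)\,(1+|u^TZ|). \tag{A.6}$$

*Step 1: very large $T$.* Suppose that $T\ge n^3$. On $\mathcal A$, for large $n$, we have $\|\epsilon\|^2\ge(d+2)\hat\phi\ge1$ and $\|\theta\|\le n^{3/2}+\|\epsilon\|$. Hence $T\le n+(n^{3/2}+2)\|Z\|$, which forces $\|Z\|^2\ge T/4$. This has probability at most $2^{n/2}e^{-T/16}$. Now (A.6) and the Cauchy-Schwarz inequality give (A.5).

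From now on $T<n^3$. By (A.6), events of negligible probability contribute a negligible amount. It is enough to bound each $E(1_{\mathcal A}\hat\omega_j\Delta_j)$ above by a negligible quantity.

*Step 2: irregular designs and parameters.* Let $O=\{i:\|x_i\|>J\}$. If $|O|>J^2$, then $P(\mathcal A)\le(1-n_1/n)^{J^2}$ is negligible.

Otherwise, condition on the patterns and responses of the rows in $O$. We may assume that these rows are all incomplete and have $|y_i|\le n$, since $\mathcal A$ fails otherwise. The remaining patterns are allocated uniformly to the other $n'=n-|O|$ rows. Let $G$ be the empirical covariate law of those rows. Evaluate $\Sigma,\rho,V,\Gamma_j,\omega_j$ at $(G,\beta,\phi)$. These quantities are not random.

Hoeffding's (1963) inequality for bounded averages also holds for sampling without replacement. Together with chi-square tail bounds, it shows that outside an event of negligible probability,
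$$\|X_C^TX_C/n_1-\Sigma\|+|\hat\phi/\phi-1|=\tilde O(n^{-1/2}),\qquad \|X_C(\hat\beta^{(1)}-\beta)\|^2\le J^2\phi .$$
Under these bounds, $\hat\rho<2J$ implies $\rho\le3J$. So $P(\mathcal A)$ is negligible if $\rho>3J$, and we may assume $\rho\le3J$.

*Step 3: expansions.* Let $f=f^{(j)}$. On $\{\|x\|\le J,\ \rho\le4J\}$, the conditional means of $f_m$ and $f_m^2$ given $x$, and their first two derivatives in $(\beta,\phi)$, are $\tilde O(1)$. This follows by differentiating the normal density. The same calculation shows that $\dot F_\beta$ and $\dot F_\phi$ are the $G$-means of $\partial_\beta\bar F$ and $\partial_\phi\bar F$.

Apply Hoeffding's inequality to the averages entering (4) and (5), and normal and chi-square tail bounds to $\mathbb P_1(x\epsilon)$ and $\mathbb P_1\epsilon^2$. We obtain an event $\mathcal G$, whose complement has negligible probability, on which all these averages are within $\tilde O(n^{-1/2})$ of their means. We include in $\mathcal G$ the bounds of Step 2 and $\max_i|y_i|\le n$. On $\mathcal G$,
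$$\hat\Gamma_j=\Gamma_j+\tilde O(n^{-1/2}),\qquad \hat\omega_j=\omega_j\{1+\tilde O(n^{-1/2})\}. \tag{A.7}$$
The error in the weights is relative, which is what Step 4 needs. Also on $\mathcal G$,
$$\hat\beta^{(1)}-\beta=\Sigma^{-1}\mathbb P_1(x\epsilon)+\tilde O(n^{-1}),\qquad\hat\phi-\phi=\mathbb P_1(\epsilon^2-\phi)+\tilde O(n^{-1}).$$

A second-order Taylor expansion of $\bar F$ in (4) yields
$$\delta(f)-a^T\beta=U(f)+\tilde O(n^{-1}),\qquad U(f)=\sum_{m=1}^M\mathbb P_mk_m=\tilde O(n^{-1/2}), \tag{A.8}$$
where $k_m=f_m-Ef_m$ for $m\ge2$, and
$$k_1=(a-\dot F_\beta)^T\Sigma^{-1}x\epsilon-\dot F_\phi(\epsilon^2-\phi)-(\bar F-E\bar F).$$
In $U(f)$ we omit the rows in $O$, which changes each average by $\tilde O(n^{-1})$. Let $N_m'$ be the remaining counts.

To compute $EU(f)^2$, put $\bar k_m=E(k_m\mid x)$. Let $S_{ml}$ be the covariance of $\bar k_m$ and $\bar k_l$ over the $n'$ rows, with divisor $n'-1$. Under uniform allocation,
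$$\mathrm{cov}(\mathbb P_m\bar k_m,\mathbb P_l\bar k_l)=1\{m=l\}S_{mm}/N'_m-S_{ml}/n'.$$
The terms $S_{ml}/n'$ sum to zero because $\sum_m\bar k_m=0$. The errors are independent across rows and add $\sum_mE\,\mathrm{var}(k_m\mid x)/N_m'$. Hence
$$nEU(f)^2=V(f)+\tilde O(n^{-1}).$$

On $\mathcal G$ we have $n\phi v=V(0)+\tilde O(n^{-1/2})$, and both $V(0)$ and $1/V(0)$ are $\tilde O(1)$. The fourth moment of $U(f)$ is $\tilde O(1)$, so the complement of $\mathcal G$ contributes negligibly to $EU(f)^2$. Therefore
$$1_{\mathcal G}\Delta_j=\tilde O(1),\qquad E(1_{\mathcal G}\Delta_j)=-\frac{V(0)-V(f^{(j)})}{V(0)}+\tilde O(n^{-1/2}). \tag{A.9}$$

*Step 4: conclusion.* If $\Gamma_j\le1/(2J)$, then $\omega_j\le e^{-J^2/2}$. By (A.7), the $j$th term is negligible.

If $\Gamma_j>1/(2J)$, then $V(0)-V(f^{(j)})>1/(2J)$. Moreover $\hat\Gamma_j>0$ on $\mathcal G$, so $\hat\rho<2J$ there and $\mathcal G\subseteq\mathcal A$. By (A.7) and (A.9),
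$$E(1_{\mathcal G}\,\hat\omega_j\Delta_j)\le\omega_j\Big\{-\frac1{2JV(0)}+\tilde O(n^{-1/2})\Big\}\le0$$
for large $n$. This proves (A.5).

*(b)* Now let $G$ be the true covariate law. The full-data tangent space is the orthogonal sum of the centered square-integrable functions of $x$, the span of the coordinates of $x\epsilon$, and the span of $\epsilon^2-\phi$. The projection onto it is
$$\Pi F=\bar F-E\bar F+\dot F_\beta^T\Sigma^{-1}x\epsilon+\dot F_\phi(\epsilon^2-\phi).$$
The full-data efficient influence function is $\psi=a^T\Sigma^{-1}x\epsilon$.

The score of an incomplete case is the conditional expectation of its full-data score. Hence centered functions $k_m$ of the data in pattern $m$ form a gradient of $a^T\beta$ exactly when $\Pi\sum_mk_m=\psi$. The associated variance is $\sum_mEk_m^2/\pi_m$. Given $k_m=f_m-Ef_m$ for $m\ge2$, it is minimized by $k_1=\psi-\Pi F$, which is the function in (A.8). The minimum is (5) with the limiting proportions. Thus $V_{\rm eff}$ is the smallest variance of a gradient, which is the efficiency bound (Bickel et al., 1993).

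Under Condition (C.4), $P(\mathcal A)\to1$, and $\rho\le J$ for large $n$. Expansions (A.7) and (A.8) hold in probability at the true $G$, uniformly in $j\le J$, with Chebyshev's inequality and a union bound in place of Hoeffding's inequality. Since $U$ is affine in $f$,
$$\delta^*-a^T\beta=U(\bar f)+o_p(n^{-1/2}),\qquad \bar f=\sum_j\omega_jf^{(j)},$$
where $\bar f$ is not random.

Exponential weights satisfy $\sum_j\omega_j\Gamma_j\ge\max_j\Gamma_j-J^{-3}\log(J+1)$. By convexity of $V$,
$$V(\bar f)\le\min_{j\le J}V(f^{(j)})+o(1).$$
The listed trigonometric polynomials are dense in $L^2$ of any probability law, by uniqueness of the Fourier transform. Hence $V(\bar f)\to V_{\rm eff}$.

The gradients form a closed affine subset of a Hilbert space. The gradient attached to $\bar f$ therefore converges in norm to the element of least norm, which is the efficient influence function. Finally, $\delta^\circ-\delta_{cc}=O_p(n^{-1})$, so $\hat\delta-\delta^*=o_p(n^{-1/2})$. The central limit theorem completes the proof. ∎

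### Proof of Theorem 4

Take $\phi=1$. We use the method of Blyth (1951), in the energy form of Brown (1971) and Brown and Hwang (1982). The new ingredient is the prior in Lemma 2.

**Lemma 1.** *Let $t\sim N(\tau,1)$. Let $g$ be a function of $t$ and of independent variables whose law does not depend on $\tau$. If $h$ is Lipschitz with compact support and $\int h^2E_\tau g^2\,d\tau<\infty$, then*
$$\int h^2\{E_\tau(t+g-\tau)^2-1\}\,d\tau\ge\frac12\int h^2E_\tau g^2\,d\tau-8\int h'^2\,d\tau .$$

*Proof.* Integration by parts in $\tau$ gives
$$2\int h^2E_\tau\{g(t-\tau)\}\,d\tau=-4\int hh'E_\tau g\,d\tau.$$
Now use $4|hh'E_\tau g|\le\frac12h^2E_\tau g^2+8h'^2$. ∎

**Lemma 2.** *Let $y\sim N(\beta x,I_D)$ with $\beta\in\mathbb R$ and $x\in\mathbb R^D$. Let $\mathcal C$ be a family of nonempty subsets of $\{1,\dots,D\}$. For $C\in\mathcal C$, let $\delta_C$ be a function of $x_C$, $y$ and independent auxiliary noise. Suppose that, for almost all $x$ and all $\beta$,*
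$$\sum_{C\in\mathcal C}\{\|x_C\|^2E(\delta_C-\beta)^2-1\}\le0. \tag{A.10}$$
*Then $\delta_C=x_C^Ty_C/\|x_C\|^2$ almost everywhere, provided that one of the following holds.*

*(i) There are $e_1,\dots,e_D>0$ with $\sum_{i\in C}e_i=1$ for all $C\in\mathcal C$ and $\sum_{i=1}^De_i\le2$.*

*(ii) Each $\delta_C$ depends on $y$ only through $y_C$.*

*Proof.* Put $g_C=\|x_C\|\delta_C-x_C^Ty_C/\|x_C\|$. By (A.10), $Eg_C^2$ is essentially bounded.

Under (i), let $\theta=\beta x$ and $P(\theta)=\prod_i|\theta_i|^{e_i}$. Define
$$d\mu=\Phi'\{\beta/P(\theta)\}\prod_i|\theta_i|^{-1}\,d\theta\,d\beta .$$
This measure is equivalent to Lebesgue measure in $(x,\beta)$. We use two of its properties.

First, its $\theta$-marginal is $\prod_i|\theta_i|^{e_i-1}d\theta$. Hence $\mu(\|\theta\|\le r)=c\,r^{e}$, where $c<\infty$ and $e=\sum_ie_i\le2$.

Second, fix $C$, let $I$ be its complement, and use the coordinates $(\beta,x_C,\theta_I)$. The Jacobian is $|\beta|^{|C|}$, and $P(\beta x_C,\theta_I)=|\beta|P(x_C,\theta_I)$. The density becomes
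$$\Phi'\{1/P(x_C,\theta_I)\}\prod_{i\in C}|x_i|^{-1}\prod_{i\in I}|\theta_i|^{-1}.$$
It does not depend on $\beta$, and this holds for every $C\in\mathcal C$.

For $R>1$, let $h(\theta)$ equal $1$ when $\|\theta\|\le R$, equal $2-\log\|\theta\|/\log R$ when $R\le\|\theta\|\le R^2$, and vanish beyond. By the first property,
$$\int\|\nabla h\|^2d\mu=\frac{ce}{\log^2R}\int_R^{R^2}r^{e-3}dr\le\frac{2c}{\log R}.$$
Given $(x_C,\theta_I)$, apply Lemma 1 with $\tau=\beta\|x_C\|$ and $t=x_C^Ty_C/\|x_C\|$. Integrate using the second property, sum over $C$, and use (A.10). This gives
$$\sum_C\int_{\|\theta\|\le R}Eg_C^2\,d\mu\le\frac{32c\,|\mathcal C|}{\log R}.$$
Letting $R\to\infty$ shows that $g_C=0$ almost everywhere.

Under (ii), fix $x$ and apply Lemma 1 to each $C$ with $h=(1-|\beta|/R)_+$. Integrating (A.10) against $h^2d\beta$ gives $\sum_C\int h^2Eg_C^2\,d\beta=O(1/R)$. The conclusion follows as before. ∎

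*Parts (a) and (b).* In both parts $\delta$ sees only the covariates of complete cases. After a linear change of covariates, the target is the first coefficient $\beta_1$. Write $X=(x,Z)$, where $x\in\mathbb R^n$. For each $Z$, almost every $x$ gives $P(\mathcal E)=1$.

We prove the following claim by induction on $k\le n_1$. For every $C$ and every $Z_C$ with exactly $k$ nonzero rows, $\delta=\delta_{cc}$ for almost all $(x_C,y)$. When $K=1$, only $k=0$ occurs.

Extend such a $Z_C$ by zero rows to a matrix $Z$, and let $A$ be its set of nonzero rows. An allocation whose complete set does not contain $A$ shows fewer than $k$ nonzero rows. By the induction hypothesis, for almost all $x$ it contributes nothing to the risk difference. Safety therefore makes the sum of the risk differences over the complete sets containing $A$ nonpositive.

Decompose $x_A=x_\parallel+x_\perp$, where $x_\parallel$ lies in the column space of $Z_A$ and $x_\perp$ is orthogonal to it. Choose the other coefficients so that they cancel $\beta_1x_\parallel$. Then $\theta=\beta_1(x_\perp,x_{A^c})$. For $C\supseteq A$, the estimator $\delta_{cc}$ is the coefficient from regressing $y_C$ on the single vector $(x_\perp,x_{C\setminus A})$, whose squared norm is $1/v$. Fix $x_\parallel$, and treat the components of $y_A$ orthogonal to $x_\perp$ as auxiliary noise. There are two cases.

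If $Z_A$ has rank $k$, then $k\le K-1$ and $x_\perp=0$. This is the setting of Lemma 2 with $n-k$ coordinates, where $\mathcal C$ consists of all subsets of size $n_1-k$. In part (a), take $e_i=1/(n_1-k)$. These sum to at most two because $n\le2n_1-k$.

If $Z_A$ has rank below $k$, fix also the line containing $x_\perp$, and regard the signed length of $x_\perp$ as an extra coordinate, numbered $0$. This coordinate belongs to every set in $\mathcal C$. In part (a), take $e_0=1-(n_1-k)/n$, and $e_i=1/n$ for the other coordinates. These sum to $1+(n-n_1)/n\le2$.

In both cases Fubini's theorem gives (A.10) for almost every choice of the fixed quantities. Lemma 2(i) completes the induction in part (a), and Lemma 2(ii) completes it in part (b).

*Part (c).* Fix the allocation and the observed covariates, with $X_C$ of full rank. Consider the line
$$\beta=\beta^0+\tau(X_C^TX_C)^{-1}a/\sqrt v,$$
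where no coordinate of $\beta^0$ is zero. For all but finitely many $\tau$, no coordinate of $\beta$ is zero. We can then choose the missing entries so that $\theta_i=0$ for every incomplete case. The law of the data now depends on $\tau$ only through $t=u^Ty-a^T\beta^0/\sqrt v\sim N(\tau,1)$. Lemma 1 with $h=(1-|\tau|/R)_+$ and $R\to\infty$ gives $\delta=\delta_{cc}$ for almost all $y$. ∎

### Proof of Corollary 1

If $\pi_1<1/2$, apply Theorem 3 with $q=0$, and use $\delta_{cc}$ for the finitely many $n$ at which Condition (C.2) fails.

If $\pi_1>1/2$, let the incomplete cases retain only their responses. For large $n$, Theorem 4(a) applies. When $G=N(0,I_K)$, every safe estimator therefore equals $\delta_{cc}$ almost surely, and its asymptotic variance is $V(0)$ at the limiting proportions. Along the corrections $f_2=ty^2$, the derivative of this variance at $t=0$ is
$$-2E(\psi y^2)/\pi_1=-4\phi\,a^T\beta/\pi_1.$$
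Hence $V_{\rm eff}<V(0)$ whenever $a^T\beta\ne0$, and the estimator is not efficient. ∎
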